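\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{result}{Result}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\P{\mathbf P}
\def\E{\mathbf E}
\def\X{\mathcal X}
\def\cJ{\mathcal J}
\def\cR{\mathcal R}
\def\cE{\mathcal E}
\def\cC{\mathcal C}
\def\cN{\mathcal N}
\def\one{\mathbf 1}
\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title[Uniform large deviations of crowding]{Uniform large deviations of crowding in real $\beta$-ensembles with convex polynomial potential: a transition at $\beta=4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{$\beta$-ensemble, crowding, large deviations, Hoeffding's inequality, Sine$_\beta$ process.}

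\begin{document}

\begin{abstract}
Let $\X_n(U)$ be the number of points in $U$ of the $n$-point $\beta$-ensemble on the real line, where $\beta\ge1$ and the potential is a polynomial with positive second derivative. Let $\mu$ be the equilibrium measure. Adhikari and Majumder proved a large deviation principle with speed $n^2$ for $n^{-1}\X_n(U)$ when $U$ is a fixed set with polar boundary. We determine what remains of the bound if it has to hold for all sets at once. As $n\to\infty$ and then $\delta\to0$,
\[
\sup_U\P\big(|n^{-1}\X_n(U)-\mu(U)|\ge\delta\big)=\exp\big(-n\,\delta^{\max(2,\beta/2)+o(1)}\big).
\]
The upper bound covers all Borel sets, and the lower bound is attained by finite unions of intervals. In particular Hoeffding's inequality, which holds for $\beta=2$, fails for every $\beta>4$, whatever the constants. A single open set with countable boundary attains the exponent along a sequence of pairs $(n,\delta)$.
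\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Deviation bounds that are uniform in the set}
Take $n$ independent points with law $\mu$. By Hoeffding's inequality \cite{Hoe}, the proportion of them in a set $U$ differs from $\mu(U)$ by $\delta$ or more with probability at most $2e^{-2n\delta^2}$. This bound does not depend on $U$.

The points of a $\beta$-ensemble repel each other, and for a fixed regular set much more is true. Adhikari and Majumder \cite{AM} call the number of points in $U$ the \emph{crowding} of $U$. On the real line they prove a large deviation principle (LDP) for it with speed $n^2$, provided that $\partial U$ is polar. The probability of a deviation $\delta$ is then at most $e^{-c(U,\delta)n^2}$ for large $n$.

We ask how far the dependence on $U$ can be removed. A very finely divided random set shows that the speed must drop to $n$. One might expect repulsion to guarantee at least the bound $e^{-cn\delta^2}$ of independent points. For $\beta\ge1$ and uniformly convex polynomial potentials, we show that the exponent $2$ is correct when $\beta\le4$, and that it must be replaced by $\beta/2$ when $\beta>4$.

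\subsection{The finite $\beta$-ensembles}
Let $\Omega=\{\lambda\in\R^n:\lambda_1<\dots<\lambda_n\}$. The $\beta$-ensemble with potential $V$ is the probability measure $\P=\P_n$ on $\Omega$ with density proportional to
\[
\prod_{i<j}(\lambda_j-\lambda_i)^\beta\, e^{-n\sum_iV(\lambda_i)}.
\]
The following assumption is in force throughout. It includes the Gaussian $\beta$-ensembles with $\beta\ge1$.

\begin{assumption}\label{ass}
$\beta\ge1$, and $V$ is a polynomial with $V''>0$ on $\R$.
\end{assumption}

The equilibrium measure $\mu$ is then supported on an interval $[E_-,E_+]$. Its density $\rho(x)$ is $\sqrt{(x-E_-)(E_+-x)}$ times a polynomial that is positive on this interval. Put
\[
\X_n(U)=\#\{j:\lambda_j\in U\},\qquad D_n(f)=\sum_{j=1}^nf(\lambda_j)-n\int f\,d\mu,\qquad \theta=\max\Big(2,\frac\beta2\Big).
\]
Constants $C,c>0$ depend only on $\beta$, $V$ and their subscripts. ``For large $n$'' means for $n\ge n_0$, where $n_0$ may depend on all the fixed parameters, but never on the test function.

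\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(i)] For every sufficiently small $\delta>0$ and for large $n$, there is a finite union $U$ of bounded open intervals such that
\[
\P\big(n^{-1}\X_n(U)\ge\mu(U)+\delta\big)\ge\exp(-Cn\delta^{\theta}).
\]
If $\beta>4$, then $2n$ intervals suffice.
\item[(ii)] For every $\eps>0$ there is $\delta_\eps>0$ such that, for $0<\delta\le\delta_\eps$ and large $n$, every Borel function $f:\R\to[-1,1]$ satisfies
\[
\P\big(|D_n(f)|\ge\delta n\big)\le\exp(-n\delta^{\theta+\eps}).
\]
This applies in particular to $f=\one_U$ for every Borel set $U$.
\end{enumerate}
\end{theorem}

The set in (i) depends on $n$. The exponent is also seen on one fixed set of the class considered in \cite{AM}, since countable sets are polar.

\begin{theorem}\label{thm:one}
Let Assumption \ref{ass} hold and let $t_n\to0$. There are a bounded open set $U$ with countable boundary, integers $n_k\to\infty$ and positive numbers $\delta_k\to0$ with $\delta_k\ge t_{n_k}$, such that
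\[
\P_{n_k}\big(n_k^{-1}\X_{n_k}(U)\ge\mu(U)+\delta_k\big)=\exp\big(-n_k\delta_k^{\theta+o(1)}\big).
\]
\end{theorem}

Theorem \ref{thm:main} also gives the largest possible response of the free energy to a small bounded change of the weight.

\begin{corollary}\label{cor}
Let Assumption \ref{ass} hold. Put $\theta'=2$ for $\beta\le4$ and $\theta'=\beta/(\beta-2)$ for $\beta>4$. For every $\eps>0$, every sufficiently small $h>0$ and large $n$,
\[
ch^{\theta'}\le\sup_{|f|\le h}\frac1n\log\E\,e^{D_n(f)}\le h^{\theta'-\eps}.
\]
\end{corollary}

\begin{remark}
\begin{enumerate}
\item By (ii), $\sup_U|n^{-1}\E\X_n(U)-\mu(U)|\to0$. Hence by (i), for $\beta>4$ no inequality of the form $\P(|\X_n(U)-\E\X_n(U)|\ge t)\le Ce^{-ct^2/n}$ holds for all $n$, $t$ and $U$.
\item The exponent $\beta/2$ arises as follows. On a window of $L$ mean spacings, the points show a lattice pattern with amplitude $L^{-2/\beta}$ and a random phase. A comb-shaped set guesses the phase in all $n/L$ windows with probability $e^{-Cn/L}$, and it is then overcrowded by $\delta\approx L^{-2/\beta}$. Part (ii) says that no set does substantially better than the better of this comb and a random set.
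\item We do not remove the loss $\eps$ in (ii), we give no explicit value of $n_0$, and we do not treat ensembles in the complex plane.
\end{enumerate}
\end{remark}

The theorems follow from three propositions. Let $F$ be the distribution function of $\mu$, and let $u_j=nF(\lambda_j)$ be the unfolded points. A \emph{range} is an interval $[\alpha,\alpha']\subset(0,1)$ with $\alpha<\alpha'$. For a range we write
\[
J=F^{-1}([\alpha,\alpha']),\qquad\cJ=\Z\cap(\alpha n,\alpha'n],\qquad\rho_*=\max_J\rho .
\]
The range is \emph{flat} if $\rho\ge\rho_*/2$ on $J$. We use the norm $\|g\|_{C^k}=\max_{r\le k}\sup|g^{(r)}|$.

\begin{proposition}\label{prop:low}
For every range there are $C_J,\delta_J>0$ with the following property. For $0<\delta\le\delta_J$ and large $n$, some finite union $U\subset J$ of open intervals satisfies
\[
\P\big(n^{-1}\X_n(U)\ge\mu(U)+\delta\big)\ge\exp(-C_Jn\delta^\theta).
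\]
If $\beta>4$, then $2n$ intervals suffice.
\end{proposition}

\begin{proposition}\label{prop:smooth}
Let $0<\eta<1/10$. There is $L_0=L_0(\beta,\eta)$ such that for every range, every integer $L\ge L_0$, large $n$ and every $g$ with $\|g\|_{C^4}\le1$,
\[
\P\Big(\Big|\sum_{j\in\cJ}g(u_j)-\int_{\alpha n}^{\alpha'n}g\Big|\ge nL^{6\eta-1/\theta}\Big)\le e^{-n/L}.
\]
\end{proposition}

\begin{proposition}\label{prop:rough}
Fix a flat range and integers $p\ge3$, $M\ge40$. Let $\phi:\R\to[-1,1]$ be a Borel function such that
\begin{equation}\label{eq:osc}
\Big|\int\phi\psi\Big|\le M^{-3p}\int|\psi^{(p)}|\qquad\text{for all }\psi\in C_c^\infty(\R).
\end{equation}
If $C_pM^{2-p}\le\delta\le1$, then for large $n$
\[
\P\Big(\Big|\sum_{j\in\cJ}\phi(n\rho_*\lambda_j)\Big|\ge\delta n\Big)\le2\exp\Big(-\frac{n\delta^2}{512M^3}\Big).
\]
The constant $C_p$ does not depend on the range.
\end{proposition}

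\subsection{Related work and motivation}
The LDP for the empirical measure is due to Ben Arous and Guionnet \cite{BG}. Concentration inequalities at speed $n^2$ are known for Lipschitz test functions \cite{MM,CHM} and, in the plane with $\beta\le2$, for functions of finite Dirichlet energy \cite{Ber}. These bounds, like the one in \cite{AM}, degenerate when the test function oscillates on the scale of the spacing. Lebl\'e and Serfaty \cite{LS} proved an LDP at speed $n$ for the empirical field. That field is averaged over translations, so it does not record where the points lie relative to a given set. For $\beta=2$ the crowding of any set is a sum of independent Bernoulli variables \cite{HKPV}, so Hoeffding's inequality applies. We know of no earlier determination of the uniform exponent for general $\beta$.

The number $2/\beta$ comes from the oscillating term $r^{-4/\beta}\cos2\pi r$ in the pair correlation function. This term was predicted by Haldane \cite{Hal} and derived by Forrester for even $\beta$ \cite[Chapter 13]{For}. Qu and Valk\'o \cite{QV} proved decay bounds for all $\beta$, and their paper surveys later refinements. The exponent $\beta/(\beta-2)$ in Corollary \ref{cor} is what the scaling argument of Kane and Fisher \cite{KF} suggests for a perturbation of dimension $2/\beta$.

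Pair correlations control only second moments. The main task here is to pass from second moments on windows of bounded length to probabilities that are exponentially small in $n$, without losing the exponent. We do this with a consequence of the Pr\'ekopa--Leindler inequality, in the manner of Maurey \cite{Mau} and of Bobkov and Ledoux \cite{BL}. Convexity of the log-gas in ordered coordinates is a familiar tool \cite{EY}, and related transport arguments appear in \cite{EHL,Ass}.

Section \ref{sec:pre} collects the results that we quote and two basic lemmas. Section \ref{sec:thm} deduces the theorems from the propositions, which are proved in Sections \ref{sec:low}, \ref{sec:smooth} and \ref{sec:rough}.

\section{Preliminaries and basic results}\label{sec:pre}

\subsection{Global and local laws}
For $\sigma>0$ let $\cR_\sigma$ be the event that $|u_j-j|\le\sigma n$ for all $j$.

\begin{result}[{\cite[Theorem 2.6.1]{AGZ}}]\label{res:ldp}
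The empirical measure satisfies the LDP in the weak topology with speed $n^2$ and a good rate function that vanishes only at $\mu$. Since $F$ is continuous, it follows that $\P(\cR_\sigma^c)\le e^{-c_\sigma n^2}$ for large $n$.
\end{result}

For a flat range we fix a compact interval $J'\subset(E_-,E_+)$ that contains $J$ in its interior and on which $\rho_*/3\le\rho\le2\rho_*$. Its length is at most $3/\rho_*$.

\begin{result}[{\cite[Theorem 1.1]{BMP}}]\label{res:bmp}
Let $s_n(z)=n^{-1}\sum_j(\lambda_j-z)^{-1}$ and $s(z)=\int(x-z)^{-1}d\mu(x)$. For $q\ge1$, $\operatorname{Re}z\in[E_-,E_+]$ and $0<\operatorname{Im}z\le c$,
\[
\E|s_n(z)-s(z)|^q\le\frac{C_q}{(n\operatorname{Im}z)^q}+\frac{C_q}{n^q|z-E_-|^{q/2}|z-E_+|^{q/2}}.
\]
\end{result}

\subsection{The Sine$_\beta$ process}
Let $\Xi$ be the Sine$_\beta$ process, scaled to intensity one, and let $N(r)$ be its number of points in $[0,r)$. It is stationary, $N(1)$ has all moments, and it is the local limit of the Gaussian $\beta$-ensemble at every bulk point \cite{VV}. The next description is due to Killip and Stoiciu \cite{KS}, and Nakano \cite{Nak} identified their process with $\Xi$. We take it from \cite[(20)--(24) and Proposition 7]{QV}, after a change of time.

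\begin{result}\label{res:ks}
Let $Z$ be a complex Brownian motion with independent standard real and imaginary parts. The equations
\[
dX^r_t=r\,dt+\frac1{\pi\sqrt{\beta t}}\operatorname{Re}\big[(e^{-2\pi iX^r_t}-1)\,dZ_t\big],\qquad X^r_{0+}=0,\quad r\in\R,
\]
have a unique strong solution. The map $r\mapsto X_t^r$ is analytic and strictly increasing, $X^0_t=0$, and for $r>0$ the variable $X^r_t$ has the law of $X^1_{rt}$. If $\Theta$ is uniform on $[0,1)$ and independent of $Z$, then $\{r:X^r_1\in\Theta+\Z\}$ has the law of $\Xi$.
\end{result}

Let $\xi$ be the Palm version of $\Xi$, with nonnegative points $0=\xi_0<\xi_1<\cdots$. For $\Phi\ge0$, the definition and the inversion formula read
\begin{equation}\label{eq:palm}
\E\Phi(\xi)=\E\sum_{t\in\Xi\cap[0,1)}\Phi(\Xi-t),\qquad\E\Phi(\Xi)=\E\int_0^{\xi_1}\Phi(\xi-t)\,dt.
\end{equation}

\begin{result}[{\cite[Theorem 2.3]{EY} with \cite[Theorem 1]{VV}}]\label{res:ey}
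Fix a range and $k\ge1$. As $n\to\infty$, the vector $(u_{a+j}-u_a)_{1\le j\le k}$ converges in law to $(\xi_j)_{1\le j\le k}$, uniformly in $a\in\cJ$.
\end{result}

More precisely, Erd\H os and Yau show that the law of $k$ consecutive rescaled gaps, tested against a smooth compactly supported function $O$, is asymptotically independent of $V$ and of the bulk index $a$. Their theorem requires $\beta\ge1$. To identify the limit, take $V$ quadratic and average over $a$. This is asymptotically the same as averaging $\E\sum_{a:u_a\in[t,t+1)}O$ over $t$. By \cite{VV}, the latter tends to the first expression in \eqref{eq:palm}, the counts being uniformly integrable by Result \ref{res:bmp}.

\begin{lemma}\label{lem:sine}
\begin{enumerate}
\item[(a)] For $r\ge0$ and $q\ge1$, $\E|N(r)-r|^q\le C_q\log^{q/2}(2+r)$.
\item[(b)] If $\ell\ge1$, $g$ is supported in $[0,\ell]$ and $\|g\|_{C^2}\le1$, then
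\[
\Var\sum_{x\in\Xi}g(x)\le C\ell^{2-2/\theta}\log^2(2\ell).
\]
\item[(c)] For $L\ge1$, $\ \E\big|\sum_{x\in\Xi\cap[0,L)}e^{2\pi ix}\big|\ge cL^{1-2/\beta}$.
\end{enumerate}
\end{lemma}

For $\beta\ge2$, part (b) also follows from \cite[Theorems 1 and 4]{QV}. The system \eqref{eq:ode} below is the one in \cite[Lemma 8]{QV}.

\begin{proof}
Write $X_r=X^1_r$. In law, $N(r)$ is $\lfloor X_r\rfloor$ plus a Bernoulli variable whose conditional mean is the fractional part $\{X_r\}$. Thus $\E X_r=r$, and $X_1$ has all moments. For $r\ge1$, $X_r-r$ is a martingale with $d\langle X\rangle_r=4\sin^2(\pi X_r)\,dr/(\pi^2\beta r)$. The Burkholder--Davis--Gundy inequality gives (a).

\smallskip\noindent\emph{Proof of (b).} Put $w_m(r)=\E e^{2\pi im(X_r-r)}$ and $a_m=4m^2/\beta$. By It\^o's formula, for $m\ge1$,
\begin{equation}\label{eq:ode}
w_m'=-\frac{a_m}r\Big(w_m-\tfrac12e^{-2\pi ir}w_{m-1}-\tfrac12e^{2\pi ir}w_{m+1}\Big).
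\end{equation}
In particular $|w_m'|\le2a_m/r$. Multiply \eqref{eq:ode} by $r^{a_m}$, integrate from $1$, and integrate the factors $e^{\pm2\pi ir}$ by parts. Since $2/\theta=\min(1,a_1)$, we get for $r\ge1$
\begin{equation}\label{eq:wm}
|w_m(r)|\le Cm^2r^{-a_m}\Big(1+r^{a_m-1}+m^2\int_1^rs^{a_m-2}ds\Big)\le Cm^2r^{-2/\theta}\log(2r).
\end{equation}

Let $b_2(x)=\{x\}(1-\{x\})-\frac16$, and let $b_3,b_4$ be the $1$-periodic functions of mean zero with $b_3'=b_2$ and $b_4'=b_3$. The Fourier coefficients of $b_4$ are $O(m^{-4})$. So \eqref{eq:wm} gives $|\E b_4(X_r)|\le Cr^{-2/\theta}\log(2r)$. The functions $b_3''$ and $b_4''$ are bounded. Hence It\^o's formula, after mollification, gives for almost every $r\ge1$
\begin{equation}\label{eq:ito}
\frac d{dr}\E b_{k+1}(X_r)=\E b_k(X_r)+O(1/r)\quad(k=2,3),\qquad\frac d{dr}\Var X_r=O(1/r).
\end{equation}

Let $A(r)=\int g(s)g(s+r)\,ds$. This function is $C^4$, it vanishes for $r\ge\ell$, and $\|A\|_{C^4}\le\ell$. From $\sum_xg(x)=-\int g'N$ and stationarity,
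\[
\Var\sum_{x\in\Xi}g(x)=\int_0^\ell A''(r)\Var N(r)\,dr,\qquad\Var N(r)=\Var X_r+\tfrac16+\E b_2(X_r).
\]
The integral over $[0,1]$ is $O(\ell)$. On $[1,\ell]$ we integrate by parts using \eqref{eq:ito}, once for $\Var X_r+\frac16$ and twice for $\E b_2(X_r)$. The variance becomes
\[
\int_1^\ell A^{(4)}(r)\,\E b_4(X_r)\,dr+O(\ell\log(2\ell)),
\]
which proves (b).

\smallskip\noindent\emph{Proof of (c).} Let $t_0=1/(8\pi L)$ and $\Gamma=\int_{t_0}^1(\pi\sqrt{\beta t})^{-1}d\operatorname{Re}Z_t$. Then
\[
X_1^r+\Gamma=X^r_{t_0}+r(1-t_0)+\int_{t_0}^1\frac{\operatorname{Re}[e^{-2\pi iX^r_t}dZ_t]}{\pi\sqrt{\beta t}}.
\]
By L\'evy's characterization, the last integral is a centred Gaussian variable with variance $\log(1/t_0)/(\pi^2\beta)$, independent of $X^r_{t_0}$. Therefore
\[
\E e^{2\pi i(X_1^r+\Gamma-r)}=t_0^{2/\beta}w_1(rt_0).
\]
Let $Y=\sum_{x\in\Xi\cap[0,L)}e^{-2\pi ix}$. Averaging over $\Theta$ and integrating by parts,
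\[
\E[e^{2\pi i\Theta}Y\mid Z]=\int_0^Le^{2\pi i(X^r_1-r)}\,\partial_rX_1^r\,dr=\frac{e^{2\pi i(X_1^L-L)}-1}{2\pi i}+\int_0^Le^{2\pi i(X^r_1-r)}dr.
\]
It follows that
\[
\E[e^{2\pi i(\Theta+\Gamma)}Y]=t_0^{2/\beta}\Big(\frac{w_1(Lt_0)-1}{2\pi i}+\int_0^Lw_1(rt_0)\,dr\Big).
\]
Since $X_s\ge0$ has mean $s$, we have $|w_1(s)-1|\le4\pi s\le\frac12$ for $s\le Lt_0$. Thus $\E|Y|\ge t_0^{2/\beta}L/3$.
\end{proof}

\subsection{A two-set inequality}
For $s,t>0$ and $x,y\in\Omega$, put
\[
\Delta(s,t)=\Big(\frac{s-t}{s+t}\Big)^2=\tanh^2\Big(\frac12\log\frac st\Big),\qquad\cE(x,y)=\sum_{i<j}\Delta(x_j-x_i,\,y_j-y_i).
\]

\begin{lemma}\label{lem:two}
If $A,A'\subset\Omega$ are Borel sets and $\cE\ge t$ on $A\times A'$, then $\P(A)\P(A')\le e^{-t}$.
\end{lemma}

\begin{proof}
Write the density of $\P$ as $e^{-W}$. We have $\log\frac{(s+s')^2}{4ss'}=-\log(1-\Delta(s,s'))\ge\Delta(s,s')$. Since $\Omega$ and $V$ are convex,
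\[
W(x)+W(y)-2W\Big(\frac{x+y}2\Big)\ge\beta\,\cE(x,y)\ge\cE(x,y).
\]
Apply the Pr\'ekopa--Leindler inequality, with weights $\frac12$, to $\one_Ae^{-W}$, $\one_{A'}e^{-W}$ and $e^{-t/2}\one_\Omega e^{-W}$.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:one}}\label{sec:thm}

In this section we assume the three propositions.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (i) is Proposition \ref{prop:low} for the range $[\frac13,\frac23]$. To prove (ii), choose $\eta\in(0,1/10)$ with $12\eta+6\eta(\theta+\eps)<\eps/(2\theta)$, and an integer $p\ge2+2/\eta$. For small $\delta$ put
\[
L=\lceil\delta^{-\theta-\eps/2}\rceil,\qquad M=\lceil\delta^{-\eta}\rceil.
\]

The total variation of $\log\rho\circ F^{-1}$ on $[\delta/8,1-\delta/8]$ is $O(\log(1/\delta))$. So this interval splits into $m\le C\log(1/\delta)$ flat ranges. The remaining indices and the remaining mass of $\mu$ contribute at most $\delta n/2+2$ to $|D_n(f)|$. Put $\delta'=\delta/(7m)$. If $|D_n(f)|\ge\delta n$ and $n$ is large, then one of the ranges satisfies
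\begin{equation}\label{eq:range}
\Big|\sum_{j\in\cJ}f(\lambda_j)-n\int_Jf\,d\mu\Big|\ge3\delta'n.
\end{equation}
We bound the probability of \eqref{eq:range} for a fixed flat range.

Fix $k\in C_c^\infty(\R)$ with $\int k=1$ and $\int t^rk(t)\,dt=0$ for $1\le r<p$. Put $k_M(t)=M^3k(M^3t)$ and
\[
\tilde f(y)=f\big(y/(n\rho_*)\big),\qquad f_1=\tilde f*k_M,\qquad f_2=\tilde f-f_1.
\]
Taylor's formula gives $\|\psi-\psi*k_M(-\,\cdot)\|_{L^1}\le C_pM^{-3p}\|\psi^{(p)}\|_{L^1}$. So, after division by a constant depending on $p$, the function $f_2$ is bounded by one and satisfies \eqref{eq:osc}. As $M^{2-p}\le\delta^2$ and $3\eta<\eps/2$, Proposition \ref{prop:rough} gives, for small $\delta$,
\begin{equation}\label{eq:f2}
\P\Big(\Big|\sum_{j\in\cJ}f_2(n\rho_*\lambda_j)\Big|\ge\delta'n\Big)\le2\exp(-n\delta^{2+\eps/2}).
\end{equation}
The function $y\mapsto(\rho\one_J)(y/(n\rho_*))/\rho_*$ has finite total variation, independent of $n$. Hence $n\int_Jf_2(n\rho_*x)\,d\mu(x)=O(1)$, uniformly in $f$.

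Next, $\|f_1\|_{C^4}\le C_pM^{12}$. On $nF(J')$ the map $u\mapsto n\rho_*F^{-1}(u/n)$ has derivative at most $3$, and its next three derivatives are $O(1/n)$. Compose $f_1$ with this map. Then multiply by a slowly varying cutoff that is supported in $nF(J')$ and equals one on $[(\alpha-\sigma)n,(\alpha'+\sigma)n]$, where $\sigma$ is small. We obtain $g$ with $\|g\|_{C^4}\le C_pM^{12}$ such that
\[
\int_{\alpha n}^{\alpha'n}g=n\int_Jf_1(n\rho_*x)\,d\mu(x),\qquad g(u_j)=f_1(n\rho_*\lambda_j)\ \text{ on }\cR_\sigma\text{ for }j\in\cJ.
\]
By the choice of $\eta$, we have $C_pM^{12}L^{6\eta-1/\theta}\le\delta'$ for small $\delta$. Proposition \ref{prop:smooth}, \eqref{eq:f2} and Result \ref{res:ldp} now bound the probability of \eqref{eq:range} by
\[
e^{-n/L}+2\exp(-n\delta^{2+\eps/2})+e^{-c_\sigma n^2}.
\]
The smallness required of $\delta$ does not depend on the range, because $L_0$ and $C_p$ do not. Summing over the $m$ ranges proves (ii).
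\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
We choose inductively disjoint compact intervals $J_k\subset(E_-,E_+)$ that converge to a point, together with $\delta_k$, $n_k$ and $U_k\subset J_k$.

First take $J_k$ with $\mu(J_k)\le2^{-k}\delta_i$ for all $i<k$. Next take $\delta_k\le\min(1/k,\delta_{J_k}/3)$ so small that $3^\theta C_{J_k}\le\delta_k^{-1/k}$ and that Theorem \ref{thm:main}(ii) applies with $\eps=1/k$. The set $U'=U_1\cup\dots\cup U_{k-1}$ is a fixed finite union of intervals. By Result \ref{res:ldp}, for large $n$,
\[
\P\big(n^{-1}\X_n(U')\le\mu(U')-\delta_k\big)\le\tfrac12\exp(-n\delta_k^{\theta-1/k}).
\]
Take $n_k>n_{k-1}$ so large that this bound holds, $t_{n_k}\le\delta_k$, $n_k\delta_k^\theta\ge1$, and both Theorem \ref{thm:main}(ii) and Proposition \ref{prop:low} apply. Let $U_k\subset J_k$ be the set given by Proposition \ref{prop:low} for $n_k$ and $3\delta_k$.

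The set $U=\bigcup_kU_k$ is bounded and open, and its boundary is countable. Since $\sum_{i>k}\mu(U_i)\le\delta_k$,
\[
\tfrac12\exp(-n_k\delta_k^{\theta-1/k})\le\P_{n_k}\big(n_k^{-1}\X_{n_k}(U)\ge\mu(U)+\delta_k\big)\le\exp(-n_k\delta_k^{\theta+1/k}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Note that $\theta'=\theta/(\theta-1)$. With $f=h\one_U$, Theorem \ref{thm:main}(i) gives the lower bound $h\delta-C\delta^\theta$. Take $\delta=ch^{1/(\theta-1)}$.

For the upper bound let $|f|\le1$, so that $|D_n(f)|\le2n$. By (ii), for each $\delta\in(0,2]$ and large $n$ we have $\P(D_n(f)\ge\delta n)\le\exp(-c_\eps n\delta^{\theta+\eps})$. Define $\delta_*$ by $c_\eps\delta_*^{\theta+\eps-1}=2h$. For each of the finitely many $\delta=2^k\delta_*\le2$ with $k\ge0$, the event $\delta n\le D_n(f)<2\delta n$ contributes at most $1$ to $\E e^{hD_n(f)}$. Hence $n^{-1}\log\E e^{hD_n(f)}\le2h\delta_*$ for large $n$. Since $\eps$ is arbitrary, the claim follows.
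\end{proof}

\section{Proof of Proposition \ref{prop:low}}\label{sec:low}

Put $m=\alpha'-\alpha=\mu(J)$.

\smallskip\noindent\emph{Case I: $\beta\le4$.} Split $J$ into $K$ intervals of equal $\mu$-measure, and split each of them into two halves of equal measure. Choose one open half of each, independently and uniformly, and let $U$ be their union. Then $\mu(U)=m/2$.

Take $n$ large and then $K$ very large. With probability at least $\frac12$, the interval $J$ contains at least $(m-\delta)n$ points and no two of them lie in the same one of the $K$ intervals. Given such a configuration, $\X_n(U)$ is binomial with parameters $\X_n(J)$ and $\frac12$. By Cram\'er's theorem, for $\delta\le m/10$, the probability that $\X_n(U)\ge(m/2+\delta)n$, averaged over $U$, is at least $\exp(-C_Jn\delta^2)$. Some choice of $U$ does at least as well as the average.

\smallskip\noindent\emph{Case II: $\beta>4$.} For an integer $L\ge1$ put
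\[
Y(t)=\sum_{j:\,u_j\in[t,t+L)}e^{2\pi iu_j},\qquad
\Psi_k(s)=\one_{\{s_k>s_1+L\}}\int_0^{s_1}\Big|\sum_{j=1}^ke^{2\pi is_j}\one_{\{s_j<t+L\}}\Big|\,dt.
\]
The function $\Psi_k$ is nonnegative and lower semicontinuous on $\{0\le s_1\le\dots\le s_k\}$, and
\[
\int_{u_a}^{u_{a+1}}|Y(t)|\,dt\ge\Psi_k(u_{a+1}-u_a,\dots,u_{a+k}-u_a).
\]
By \eqref{eq:palm}, monotone convergence and Lemma \ref{lem:sine}(c), we have $\E\Psi_k(\xi_1,\dots,\xi_k)\ge cL^{1-2/\beta}$ for some $k$. Let $\sigma=\min(\delta,m/4)$. Apply Results \ref{res:ldp} and \ref{res:ey}, and sum over $a$ in the middle third of $\cJ$. For large $n$ this gives
\[
\E\Big[\one_{\cR_\sigma}\int_{\alpha n}^{\alpha'n-L}|Y(t)|\,dt\Big]\ge c_JnL^{1-2/\beta},
\]
where $c_J$ does not depend on $L$ or $\delta$.

Let $\delta\le c_J/20$, and let $L$ be the largest integer with $c_JL^{-2/\beta}\ge20\delta$. Averaging over $t$ modulo $L$, we find at most $n/L$ consecutive windows $[t_b,t_b+L)\subset[\alpha n,\alpha'n]$ with $\E[\one_{\cR_\sigma}\sum_b|Y(t_b)|]\ge20\delta n$. The sum is at most $n$. So, with probability at least $10\delta$, the event $\cR_\sigma$ holds and the sum is at least $10\delta n$.

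For every complex $z$ there is $\zeta\in\{\pm1,\pm i\}$ with $\operatorname{Re}(\zeta z)\ge|z|/\sqrt2$. Hence there is a \emph{deterministic} choice of $\zeta_b\in\{\pm1,\pm i\}$ for which the event
\[
A=\cR_\sigma\cap\Big\{\sum_b\operatorname{Re}\big(\zeta_bY(t_b)\big)\ge7\delta n\Big\}
\]
has probability at least $10\delta\,4^{-n/L}$.

Let $I$ be the union of the windows, which is an interval. Define $f(u)=\operatorname{Re}(\zeta_be^{2\pi iu})$ on the $b$-th window, so that $\int_If=0$. For $-1<s<1$ put
\[
I_s=\{u\in I:f(u)>s\},\qquad Q_s=\#\{j:u_j\in I_s\}-|I_s|.
\]
On $A$ we have
\[
\int_{-1}^1Q_s\,ds=\sum_{u_j\in I}f(u_j)+\#\{j:u_j\in I\}-|I|\ge7\delta n-2\sigma n-1\ge4\delta n.
\]
Since $Q_s\le n$, on $A$ the set of $s$ with $Q_s\ge\delta n$ has measure at least $2\delta$. By Fubini's theorem, some $s$ satisfies $\P(Q_s\ge\delta n)\ge10\delta^24^{-n/L}$.

Let $U$ be the interior of $F^{-1}(I_s/n)$. It consists of at most $2n$ intervals, and almost surely $\X_n(U)-n\mu(U)=Q_s$. Since $1/L\le C_J\delta^{\beta/2}$, the proof is complete.\qed

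\section{Proof of Proposition \ref{prop:smooth}}\label{sec:smooth}

We describe a configuration coarsely by one of a small number of codes. For a fixed code, Lemma \ref{lem:two} compares a deviating configuration with a typical one. The displacement between the two is expanded over dyadic scales, and each term is controlled by a second moment of the typical configuration.

Put $B=L^\eta$. An index $a\in\cJ$ is \emph{regular} for a configuration if
\[
|u_k-u_a-(k-a)|<B\qquad\text{for }a\le k\le a+L.
\]
We use two lemmas, which are proved at the end of the section.

\begin{lemma}\label{lem:local}
Let $L\ge L_0(\beta,\eta)$. For large $n$ and every $a\in\cJ$, the index $a$ is irregular with probability at most $L^{-3}$. Moreover, for integers $1\le\ell\le L$ and $\|\phi\|_{C^3}\le1$,
\[
\E\sup_{|s|\le3B^2}\Big|\sum_{j=a}^{a+\ell-1}\phi(s+u_j-u_a)-\int_0^\ell\phi\Big|^2\le B^6\ell^{2-2/\theta}.
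\]
\end{lemma}

Let $I$ be an interval of at most $L$ integers. Cut it into two intervals whose sizes differ by at most one, and repeat until only singletons remain. Let $\mathcal T(I)$ be the family of proper subintervals obtained in this way, and let $\hat K$ be the parent of $K\in\mathcal T(I)$. There are at most $C\log L$ generations, and each consists of disjoint intervals. For strictly increasing sequences $u,w$ on $I$, put $v=w-u$, let $\bar v_K$ be the average of $v$ over $K$, and set
\[
d_K=|\bar v_K-\bar v_{\hat K}|,\qquad\cE_I=\sum_{i<j\text{ in }I}\Delta(u_j-u_i,\,w_j-w_i).
\]

\begin{lemma}\label{lem:haar}
Suppose that $(u_j-u_i)+(w_j-w_i)\le D(j-i)$ for all $i<j$ in $I$. Then
\[
\sum_{K\in\mathcal T(I)}d_K^2\le CD^2\cE_I\log L,\qquad\max_{j\in I}|v_j-\bar v_I|\le CD\sqrt{\cE_I}\log L.
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:smooth}]
For $x,y\in\cR_\sigma$ we write $u_j=nF(x_j)$ and $w_j=nF(y_j)$. Let $\cE'$ be the sum of $\Delta(u_j-u_i,w_j-w_i)$ over $i<j$ in $\cJ$ with $j-i\le L$. For such a pair, the values of $F$ at $x_i,x_j,y_i,y_j$ are within $\sigma+L/n$ of $i/n$. Fix $\sigma\le1/L$ so small that, for large $n$, these four points lie in an interval on which $\log\rho$ varies by at most $1/L$. Unfolding then changes $\sqrt\Delta$ by at most $1/(2L)$. There are at most $nL$ pairs, so
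\begin{equation}\label{eq:unfold}
\cE'\le2\cE(x,y)+n/L.
\end{equation}
Let $\mathcal G$ be the set of configurations in $\cR_\sigma$ with at most $n/L^2$ irregular indices. By Lemma \ref{lem:local}, $\P(\mathcal G)\ge3/4$.

\smallskip\noindent\emph{Step 1: coding.} Given $y\in\cR_\sigma$, split $\cJ$ into blocks from left to right. The block that starts at $a$ is the longest interval $[a,b]\subset\cJ$ with at most $L$ elements such that
\begin{equation}\label{eq:block}
|w_k-w_a-(k-a)|\le B^2\qquad\text{for }a\le k\le b.
\end{equation}
Let $R(y)$ be the number of blocks. Call a block \emph{short} if it has fewer than $L$ elements and is not the last one.

Let $x\in\mathcal G$, and let $[a,b]$ be a short block such that $a$ is regular for $x$. We claim that $\cE_{[a,b+1]}>1/4$. Otherwise $w_j-w_i\le3(u_j-u_i)\le9B(j-i)$ for $i<j$ in $[a,b+1]$. Lemma \ref{lem:haar} with $D=12B$ then gives $|v_{b+1}-v_a|\le CB\log L$. But \eqref{eq:block} fails at $k=b+1$, so $|v_{b+1}-v_a|\ge B^2-B$. This is a contradiction for large $L$.

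Two of the intervals $[a,b+1]$ share at most one index. With \eqref{eq:unfold} we get
\[
R(y)\le n/L+1+n/L^2+4\cE'\le6n/L+8\cE(x,y).
\]
Lemma \ref{lem:two} therefore gives
\begin{equation}\label{eq:manyblocks}
\P\big(\cR_\sigma\cap\{R>30n/L\}\big)\le2e^{-3n/L}.
\end{equation}

The \emph{code} of $y$ consists of its blocks $I_1,\dots,I_R$ and the integers $z_r=\lfloor w_{a_r}\rfloor$, where $a_r=\min I_r$. The $z_r$ are nondecreasing and lie in $[0,n]$. So, for large $L$ and $n$, the number of codes with $R\le30n/L$ is at most
\begin{equation}\label{eq:codes}
\sum_{R\le30n/L}\binom{2n}R^2\le e^{Cn(\log L)/L}\le e^{Bn/L}.
\end{equation}
Fix such a code. Let $A$ be the set of $y\in\cR_\sigma$ that have this code and belong to the event in the proposition. By \eqref{eq:manyblocks}, \eqref{eq:codes} and Result \ref{res:ldp}, it suffices to show that
\begin{equation}\label{eq:goal}
\P(A)\le2e^{-2Bn/L}.
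\end{equation}

\smallskip\noindent\emph{Step 2: configurations that are typical for the code.} For $j\in I_r$ put $\hat w_j=z_r+j-a_r$. These numbers are determined by the code. For each $r$, and for each $K\in\bigcup_r\mathcal T(I_r)$ with first element $k$, define functions of $x$ by
\begin{align*}
S_r&=\sup_{|s|\le3B^2}\Big|\sum_{j\in I_r}g(z_r+s+u_j-u_{a_r})-\int_{z_r}^{z_r+|I_r|}g\Big|,\\
T_K&=\sup_{|s|\le3B^2}\Big|\sum_{j\in K}g'(\hat w_k+s+u_j-u_k)\Big|.
\end{align*}
Apply Lemma \ref{lem:local} to translates of $g$ and $g'$, noting that the integral of $g'$ over any interval is at most $2$ in absolute value. We get $\E S_r\le B^3L^{1-1/\theta}$ and $\E T_K^2\le CB^6|K|L^{1-2/\theta}$. By Markov's inequality there is $A'\subset\mathcal G$ with $\P(A')\ge1/2$ on which
\begin{equation}\label{eq:typical}
\sum_rS_r\le CB^3nL^{-1/\theta},\qquad\sum_KT_K^2\le CB^6nL^{1-2/\theta}\log L.
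\end{equation}

\smallskip\noindent\emph{Step 3: comparison.} Suppose that \eqref{eq:goal} fails. By Lemma \ref{lem:two} there are $x\in A'$ and $y\in A$ with $\cE(x,y)<2Bn/L$. Then $\cE'\le5Bn/L$.

Consider a block $I_r$ such that $a_r$ is regular for $x$. For $j,k\in I_r$,
\[
|v_j-(\hat w_k-u_k)|\le|w_j-\hat w_j|+|u_j-u_k-(j-k)|\le B^2+1+2B\le3B^2.
\]
The same bound holds with $v_j$ replaced by any convex combination of the values of $v$ on $I_r$. Now write
\[
g(w_j)=g(u_j+\bar v_{I_r})+\sum_{K\in\mathcal T(I_r),\,K\ni j}\big[g(u_j+\bar v_K)-g(u_j+\bar v_{\hat K})\big].
\]
Sum over $j\in I_r$, and apply the mean value theorem to $t\mapsto\sum_{j\in K}g(u_j+t)$. This gives
\begin{equation}\label{eq:tele}
\Big|\sum_{j\in I_r}g(w_j)-\int_{z_r}^{z_r+|I_r|}g\Big|\le S_r+\sum_{K\in\mathcal T(I_r)}d_KT_K.
\end{equation}
Lemma \ref{lem:haar} applies to these blocks with $D=3B^2$. So the sum of $d_K^2$ over all of them is at most $CB^5(n/L)\log L$. By \eqref{eq:typical} and the Cauchy--Schwarz inequality, the right sides of \eqref{eq:tele} add up to at most
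\[
CB^{11/2}nL^{-1/\theta}\log L.
\]
At most $n/L^2$ blocks start at an irregular index. For them, the left sides of \eqref{eq:tele} add up to at most $2n/L$.

It remains to add up the integrals. For $r<R$ put $o_r=z_{r+1}-z_r-|I_r|$. Since $w$ is increasing, \eqref{eq:block} gives $o_r\ge-B^2-2$. Since $y\in\cR_\sigma$, we have $\sum_ro_r=(z_R-a_R)-(z_1-a_1)\le2\sigma n+1$. Hence $\sum_r|o_r|\le CB^2n/L$. Also $z_1$ and $z_R+|I_R|$ are within $\sigma n+2$ of $\alpha n$ and $\alpha'n$, respectively. So the sum of the integrals differs from $\int_{\alpha n}^{\alpha'n}g$ by at most $CB^2n/L$. Altogether, for large $L$,
\[
\Big|\sum_{j\in\cJ}g(w_j)-\int_{\alpha n}^{\alpha'n}g\Big|\le CB^{11/2}nL^{-1/\theta}\log L<nL^{6\eta-1/\theta}.
\]
This contradicts $y\in A$, and \eqref{eq:goal} follows. Every condition imposed on $L$ involved only $\beta$ and $\eta$.
\end{proof}

\subsection{Proofs of the auxiliary lemmas}

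\begin{proof}[Proof of Lemma \ref{lem:local}]
Irregularity is a closed condition on $(u_{a+j}-u_a)_{j\le L}$. The squared supremum is a bounded Lipschitz function of this vector, with constants that do not depend on $\phi$. By Result \ref{res:ey}, it suffices to prove both bounds for $(\xi_j)$, with an extra factor $\frac12$ on the right.

We use the first formula in \eqref{eq:palm}. Let $G$ be the event that $|N(r)-r|\le B/10$ for all $r\in[0,2L]$. By Lemma \ref{lem:sine}(a), a union bound over integers and the monotonicity of $N$, we have $\P(G^c)\le L^{-20}$ for large $L$. So $\E[N(1)\one_{G^c}]\le CL^{-10}$, and $G^c$ is negligible in both bounds.

On $G$, let $t_0<t_1<\cdots$ be consecutive points of $\Xi$ with $t_0\in[0,1)$. Then $N(t_k)=N(t_0)+k$ and $t_L\le2L$. Hence $|t_k-t_0-k|\le B/5$ for $k\le L$. This proves the first bound.

For the second, let $0\le\zeta\le1$ be supported in $[0,\ell]$ and equal to one on $[\frac13,\ell-\frac13]$, with $\|\zeta\|_{C^2}\le C$. Put
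\[
Y(s)=\sum_{x\in\Xi}\zeta(x)\phi(s+x)-\int\zeta(x)\phi(s+x)\,dx.
\]
By Lemma \ref{lem:sine}(b), $\E Y(s)^2+\E Y'(s)^2\le C\ell^{2-2/\theta}\log^2(2L)$. On an interval of length at least one, $\sup Y^2\le C\int(Y^2+Y'^2)$. Therefore
\[
\E\sup_{|s|\le3B^2+1}Y(s)^2\le CB^2\ell^{2-2/\theta}\log^2(2L).
\]
On $G$, the sets $\{t_0,\dots,t_{\ell-1}\}$ and $\Xi\cap[0,\ell)$ differ in at most $CB$ points, and each unit interval in $[0,2L]$ contains at most $B$ points. So, for $|s|\le3B^2$,
\[
\Big|\sum_{j<\ell}\phi(s+t_j-t_0)-\int_0^\ell\phi\Big|\le|Y(s-t_0)|+CB^2.
\]
There are at most $B$ choices of $t_0$. The Palm expectation is thus at most $CB^5\ell^{2-2/\theta}$ for large $L$, which is enough.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:haar}]
For $i<j$ in $\hat K$ we have $(v_j-v_i)^2\le D^2|\hat K|^2\Delta(u_j-u_i,w_j-w_i)$. Also $|\hat K|\le3|K|$. By Jensen's inequality,
\[
d_K^2\le\frac1{|K||\hat K|}\sum_{i\in K,\,j\in\hat K}(v_i-v_j)^2\le6D^2\cE_{\hat K}.
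\]
In each generation these bounds add up to at most $12D^2\cE_I$, which gives the first claim. The second follows from $|v_j-\bar v_I|\le\sum_{K\ni j}d_K$.
\end{proof}

\section{Proof of Proposition \ref{prop:rough}}\label{sec:rough}

We cut the configuration into clusters and translate each cluster rigidly. The conditional law of the translation is smooth, so $\phi$ averages out against it. This fails only where the points are unusually dense, and the next lemma shows that such places are rare.

Put $y_j=n\rho_*\lambda_j$, and let $\cJ^+$ be the set of indices within distance $2M$ of $\cJ$. Fix $\sigma$ so small that, for large $n$, on $\cR_\sigma$ we have $\lambda_j\in J'$ for all $j\in\cJ^+$. Define
\[
\cC(t)=\sum_{k=1}^n\frac1{1+(y_k-t)^2},\qquad\cC_j=\cC(y_j),\qquad\cN=\#\{j\in\cJ^+:\cC_j>M\}.
\]

\begin{lemma}\label{lem:dense}
For large $n$, $\log\E e^{\cN/2}\le C_pnM^{-p}$.
\end{lemma}

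\begin{proof}[Proof of Proposition \ref{prop:rough}]
Let $G=\sum_{j\in\cJ}\phi(y_j)$ and $\Lambda(h)=\log\E e^{hG}$. For $|h|\le1/(20M)$, let $\P^h$ be the measure with density $e^{hG-\Lambda(h)}$ relative to $\P$. We estimate $\Lambda'(h)=\E^hG$.

\smallskip\noindent\emph{Step 1: clusters.} Let $0\le\chi\le1$ be smooth, with $\chi(t)=0$ for $t\le1/(4M)$, $\chi(t)=1$ for $t\ge1/(2M)$, and $|\chi^{(r)}|\le C_rM^r$. Put $\chi_i=\chi(y_{i+1}-y_i)$ and $\chi_0=\chi_n=1$. For $a\le b$ set
\[
\omega_{ab}=\chi_{a-1}\chi_b\prod_{a\le i<b}(1-\chi_i),\qquad G_{ab}=\sum_{j\in[a,b]\cap\cJ}\phi(y_j).
\]
If the $i$-th gap is cut with probability $\chi_i$, independently of the others, then $\omega_{ab}$ is the probability that $[a,b]$ is one of the pieces. Hence $\sum_{[a,b]\ni j}\omega_{ab}=1$ for each $j$, and
\begin{equation}\label{eq:clusters}
G=\sum_{a\le b}\omega_{ab}G_{ab}.
\end{equation}
Call $[a,b]$ \emph{tame} if it meets $\cJ$, it has at most $2M$ elements, $\lambda_{a-1}$ and $\lambda_{b+1}$ lie in $J'$, and
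\[
\sum_{k<a}\frac1{1+(y_k-y_{a-1})^2}\le M,\qquad\sum_{k>b}\frac1{1+(y_k-y_{b+1})^2}\le M.
\]
Tameness depends only on the points outside $[a,b]$.

Suppose that $\omega_{ab}>0$ and that $[a,b]$ has more than $2M$ elements. Then each of its points lies in a group of $2M+1$ points of diameter less than one, so $\cC_j>M$ for all $j\in[a,b]$. Such intervals contribute at most $\cN$ to \eqref{eq:clusters}. On $\cR_\sigma$, any other interval that meets $\cJ$ and is not tame has $\cC_{a-1}>M$ or $\cC_{b+1}>M$. Since $\sum_b\omega_{ab}\le1$ and $\sum_a\omega_{ab}\le1$, these contribute at most $4M\cN$. So the terms that are not tame add up, in absolute value, to at most $5M\cN+n\one_{\cR_\sigma^c}$.

\smallskip\noindent\emph{Step 2: one tame cluster.} Condition on the points outside $[a,b]$ and on the gaps inside $[a,b]$, and suppose that $[a,b]$ is tame. The only remaining variable is $t=y_a$. Under $\P$ it has a density $q\propto e^{-H}$ on a bounded interval, where
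\[
H(t)=n\sum_{i=a}^bV\Big(\frac{y_i}{n\rho_*}\Big)-\beta\sum_{i=a}^b\sum_{k\notin[a,b]}\log|y_i-y_k|.
\]
For large $n$, the derivatives of order at least two of the first sum are at most $1$ in absolute value. Suppose that both outer gaps $y_a-y_{a-1}$ and $y_{b+1}-y_b$ are at least $1/(8M)$. For $i\in[a,b]$ and $k>b$ we then have $(y_k-y_i)^2\ge(8M)^{-2}(1+(y_k-y_{b+1})^2)$, and similarly for $k<a$. By tameness, $\sum_{i,k}(y_i-y_k)^{-2}\le256M^4$. It follows that
\[
|H^{(r)}(t)|\le C_rM^{r+2}\le C_rM^{2r}\qquad(r\ge2).
\]

Let $I$ be the set of $t$ for which both outer gaps are at least $1/(4M)$. It contains the support of $\omega_{ab}$. For $t\in I$, Taylor's formula gives
\[
q(t\pm M^{-2})\ge q(t)\exp\big(\mp M^{-2}H'(t)-C\big).
\]
Integrating, we get $\int_Ie^{|H'|/M^2}q\le C$. On $I$ we also have $|q^{(r)}|\le C_r(M^2+|H'|)^rq$. Therefore $\int|(\omega_{ab}q)^{(p)}|\le C_pM^{2p}$. As a function of $t$, $G_{ab}$ is a sum of at most $2M$ translates of $\phi$. So \eqref{eq:osc} gives
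\[
\Big|\int\omega_{ab}G_{ab}\,q\Big|\le C_pM^{1-p}.
\]
Under $\P^h$ the conditional density is $q_h\propto qe^{hG_{ab}}$. Since $|hG_{ab}|\le2M|h|\le\frac1{10}$, we have $|q_h/q-1|\le8M|h|$. Thus
\[
\Big|\int\omega_{ab}G_{ab}\,q_h\Big|\le C_pM^{1-p}+16M^2|h|.
\]

\smallskip\noindent\emph{Step 3: conclusion.} At most $2Mn$ intervals can be tame, and $\P^h(\cR_\sigma^c)\le e^{2n-c_\sigma n^2}$. Steps 1 and 2 give, for large $n$,
\[
|\Lambda'(h)|\le32M^3|h|n+C_pM^{2-p}n+5M\,\E^h\cN.
\]
The relative entropy of $\P^h$ with respect to $\P$ is $h\Lambda'(h)-\Lambda(h)\le h(\Lambda'(h)-\Lambda'(0))$. By the entropy inequality and Lemma \ref{lem:dense},
\[
\E^h\cN\le2|h|\big(|\Lambda'(h)|+|\Lambda'(0)|\big)+C_pnM^{-p}.
\]
Taking $h=0$ first, we get $|\Lambda'(0)|\le C_pM^{2-p}n$. Since $10M|h|\le\frac12$, we then get
\[
|\Lambda'(h)|\le64M^3|h|n+C_pM^{2-p}n.
\]
If $\delta\ge2C_pM^{2-p}$, this gives $\Lambda(h)\le32M^3h^2n+\delta|h|n/2$. Chernoff's bound with $h=\pm\delta/(128M^3)$ completes the proof.
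\end{proof}

\subsection{Proof of Lemma \ref{lem:dense}}
For $t\in n\rho_*J'$ put $z=(t+i)/(n\rho_*)$, so that $\cC(t)=\operatorname{Im}s_n(z)/\rho_*$. Since $\rho$ is continuous and $\rho\le2\rho_*$ on $J'$, we have $\operatorname{Im}s(z)\le7\rho_*$ for large $n$. Result \ref{res:bmp} then gives $\E\,\cC(t)^{p+1}\le C_p$ for large $n$, with $C_p$ independent of the range.

An interval $[t,t+1]$ contains at most $2\cC(t)$ of the points $y_j$, and each of them has $\cC_j\le3\cC(t)$. Cover $n\rho_*J'$ by at most $3n+1$ such intervals. With $\cN'=\#\{j\in\cJ^+:\cC_j>M/8\}$, we obtain
\[
\E\cN'\le2\sum_t\E\big[\cC(t)\one_{\{\cC(t)>M/24\}}\big]+n\P(\cR_\sigma^c)\le C_pnM^{-p}.
\]

Now let $x,x'\in\Omega$, and write $\Delta_{jk}=\Delta(|x_k-x_j|,|x'_k-x'_j|)$. If $|x_k-x_j|\ge|x'_k-x'_j|/2$, the $k$-th term of $\cC_j(x)$ is at most four times that of $\cC_j(x')$. Otherwise $\Delta_{jk}>1/9$, while the term is at most one. Hence
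\[
\cC_j(x)\le4\cC_j(x')+9\sum_{k\ne j}\Delta_{jk}.
\]
If $\cC_j(x)>M$ and $\cC_j(x')\le M/8$, the last sum exceeds $M/18\ge2$. Summing over $j$ gives $\cN(x)\le\cN'(x')+\cE(x,x')$.

Apply Lemma \ref{lem:two} with $A'=\{\cN'\le2\E\cN'\}$, which has probability at least $\frac12$. We get $\P(\cN\ge2\E\cN'+t)\le2e^{-t}$ for $t\ge0$. Therefore, for large $n$,
\[
\log\E e^{\cN/2}\le\E\cN'+\log3\le C_pnM^{-p}.
\]
This proves the lemma.\qed

\begin{thebibliography}{99}

\bibitem{AM} K.~Adhikari and S.~Majumder. Large deviations of crowding in finite $\beta$-ensembles. arXiv:2605.18198, 2026.

\bibitem{AGZ} G.~W. Anderson, A.~Guionnet, and O.~Zeitouni. \emph{An introduction to random matrices}. Cambridge University Press, 2010.

\bibitem{Ass} T.~Assiotis. Uniqueness for DLR equations of Sine$_\beta$. arXiv:2609.06832, 2026.

\bibitem{BG} G.~Ben Arous and A.~Guionnet. Large deviations for Wigner's law and Voiculescu's non-commutative entropy. \emph{Probab. Theory Related Fields}, 108:517--542, 1997.

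\bibitem{Ber} R.~J. Berman. Sharp deviation inequalities for the 2D Coulomb gas and quantum Hall states, I. arXiv:1906.08529, 2019.

\bibitem{BL} S.~G. Bobkov and M.~Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.}, 10:1028--1052, 2000.

\bibitem{BMP} P.~Bourgade, K.~Mody, and M.~Pain. Optimal local law and central limit theorem for $\beta$-ensembles. \emph{Comm. Math. Phys.}, 390:1017--1079, 2022.

\bibitem{CHM} D.~Chafa\"\i, A.~Hardy, and M.~Ma\"\i da. Concentration for Coulomb gases and Coulomb transport inequalities. \emph{J. Funct. Anal.}, 275:1447--1483, 2018.

\bibitem{EHL} M.~Erbar, M.~Huesmann, and T.~Lebl\'e. The one-dimensional log-gas free energy has a unique minimizer. \emph{Comm. Pure Appl. Math.}, 74:615--675, 2021.

\bibitem{EY} L.~Erd\H os and H.-T. Yau. Gap universality of generalized Wigner and $\beta$-ensembles. \emph{J. Eur. Math. Soc.}, 17:1927--2036, 2015.

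\bibitem{For} P.~J. Forrester. \emph{Log-gases and random matrices}. Princeton University Press, 2010.

\bibitem{Hal} F.~D.~M. Haldane. Effective harmonic-fluid approach to low-energy properties of one-dimensional quantum fluids. \emph{Phys. Rev. Lett.}, 47:1840--1843, 1981.

\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{HKPV} J.~B. Hough, M.~Krishnapur, Y.~Peres, and B.~Vir\'ag. Determinantal processes and independence. \emph{Probab. Surv.}, 3:206--229, 2006.

\bibitem{KF} C.~L. Kane and M.~P.~A. Fisher. Transmission through barriers and resonant tunneling in an interacting one-dimensional electron gas. \emph{Phys. Rev. B}, 46:15233--15262, 1992.

\bibitem{KS} R.~Killip and M.~Stoiciu. Eigenvalue statistics for CMV matrices: from Poisson to clock via random matrix ensembles. \emph{Duke Math. J.}, 146:361--399, 2009.

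\bibitem{LS} T.~Lebl\'e and S.~Serfaty. Large deviation principle for empirical fields of log and Riesz gases. \emph{Invent. Math.}, 210:645--757, 2017.

\bibitem{MM} M.~Ma\"\i da and \'E.~Maurel-Segala. Free transport-entropy inequalities for non-convex potentials and application to concentration for random matrices. \emph{Probab. Theory Related Fields}, 159:329--356, 2014.

\bibitem{Mau} B.~Maurey. Some deviation inequalities. \emph{Geom. Funct. Anal.}, 1:188--197, 1991.

\bibitem{Nak} F.~Nakano. Level statistics for one-dimensional Schr\"odinger operators and Gaussian beta ensemble. \emph{J. Stat. Phys.}, 156:66--93, 2014.

\bibitem{QV} Y.~Qu and B.~Valk\'o. On the pair correlation function of the Sine$_\beta$ process. arXiv:2509.15446, revised version.

\bibitem{VV} B.~Valk\'o and B.~Vir\'ag. Continuum limits of random matrices and the Brownian carousel. \emph{Invent. Math.}, 177:463--508, 2009.

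\end{thebibliography}

\end{document}
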